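\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\artanh}{artanh}

\title{SGD with a Constant Learning Rate Converges to the\\ Relevant Subnetwork from Every Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minibatch noise can make a saddle point attractive to stochastic gradient descent (SGD). Existing proofs of this effect are local, or concern toy landscapes, or rely on injected noise. We prove global results for plain SGD on a fixed noisy training set of size $n$. Our networks consist of $d$ gated branches of arbitrary depth and width, with $d\gg n$ allowed, and are trained with the absolute loss. We show that (1) above an explicit learning rate, SGD almost surely removes every irrelevant branch, from every initialization; (2) on random labels, it converges to a strict saddle point although zero loss is attainable; (3) for diagonal linear networks with batch size $B$, selection of the true support has the sharp threshold $\lambda_c=B\sqrt{8\ln d/n}$; and (4) just above this threshold, the averaged iterate attains the minimax rate and can outperform every global minimum. For the logistic and Huber losses, the first result holds as long as the gradient noise persists, which we verify for small initializations.
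\end{abstract}

\section{Introduction}

\citet{ziyin2022} constructed landscapes on which SGD with a constant learning rate converges to a local maximum, and observed convergence to a saddle point in a network with one hidden neuron. They asked whether, and under what condition, larger and deeper networks behave in the same way, and whether such behavior helps or hurts generalization.

Linearizing at a saddle cannot settle these questions, for three reasons. (1) An overparametrized network has many global minima that compete with the saddle, so local attraction does not tell us where a run ends. (2) The training set is reused, so the iterates can adapt to its accidental correlations. Far from the saddle, the gradient pushing a useless weight outward can be as large as any true signal. (3) When the weights are large, the steps are not small, and neither a descent inequality nor a diffusion approximation is available.

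We answer both questions for a class of networks whose branches are multiplied by two-factor gates. The algorithm has no weight decay, no injected noise and no early stopping. The main observation is that the training set can push a few useless gates outward very strongly, but it cannot push \emph{all the currently open ones} outward on average. A suitable potential turns this into a supermartingale on the whole parameter space.

Sec.~\ref{sec:background} gives the setting and Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:warmup} solves the case of one gate. Sec.~\ref{sec:main} states the main results, and Appendix~\ref{app:proofs} proves them.

\section{Background}\label{sec:background}

\textbf{Notation and Terminology}. The training set consists of $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)$, and $\En$ is the average over it. The learning rate is $\lambda$ and the batch size is $B$. We write $a\wedge b=\min(a,b)$ and $a_\pm=\max(\pm a,0)$, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line. A \emph{strict saddle} is a stationary point at which the Hessian has a negative eigenvalue.

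The input is divided into blocks, $x=(x^0,x^1,\dots,x^d)$. The network has parameters $w=(u,v,\theta)$ and computes
\begin{equation}\label{eq:net}
f(x;w)=f_0(x^0;\theta)+\sum_{j=1}^d u_jv_j\,\phi_j(x^0,x^j;\theta).
\end{equation}
The trunk $f_0$ and the branches $\phi_j$ may be deep networks and may share parameters. We call $(u_j,v_j)$ the $j$th \emph{gate} and put $\beta_j=u_jv_j$. The \emph{diagonal linear network} is the case $f_0=0$, $\phi_j=x^j\in\R$. The training loss is $L(w)=\En\ell(f(x;w),y)$, and $\ell'$ is the right derivative of $\ell$ in its first argument. In particular, $\ell'=\pm1$ everywhere for the absolute loss.

\begin{definition}
At each step, \emph{SGD} draws $B$ training points uniformly with replacement, independently of the past. It subtracts from $w_t$ the batch average of $\lambda\,\ell'(f(x;w_t),y)\nabla_wf(x;w_t)$.
\end{definition}

We make the following assumptions, and take suprema over function classes to be measurable.
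\begin{enumerate}
\item[(A1)] The loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz. For some $K\ge1$, we have $\E[\ell'(a+h,y)-\ell'(a-h,y)\mid x]\le Kh$ for all $a\in\R$ and $h>0$.
\item[(A2)] Each $\phi_j$ is odd in $x^j$ and satisfies $|\phi_j|\le1$. For some $P\ge1$, each class $\{\phi_j(\cdot;\theta)\}_\theta$ has pseudo-dimension at most $P$, and each class $\{f_0+\sum_{j\in J}\beta_j\phi_j\}_{\beta,\theta}$ has pseudo-dimension at most $(|J|+1)P$.
\item[(A3)] There is a set $S\subset\{1,\dots,d\}$ of size $k<d$ such that, for each $j\notin S$, replacing $x^j$ by $-x^j$ preserves the law of $(x,y)$.
\end{enumerate}
(A1) covers the logistic and Huber losses, and the absolute loss when $y$ has a bounded conditional density. In (A2), the pseudo-dimension of a class is the VC dimension of the sets $\{(x,a):f(x)\ge a\}$. Only small subnetworks will need to be simple relative to $n$; the full network may interpolate. (A3) holds if the blocks outside $S$ are independent symmetric noise. We call their branches \emph{irrelevant}. The label may depend on the other blocks in any way, and SGD does not know $S$.

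Put $g_j=\ell'(f,y)\phi_j$ and let $G_{j,t}\in[-1,1]$ be its batch average at step $t$. In the coordinates $q_j^\pm=u_j\pm v_j$, the update of a gate is exactly
\begin{equation}\label{eq:mult}
q^\pm_{j,t+1}=(1\mp\lambda G_{j,t})\,q^\pm_{j,t}.
\end{equation}
We have $4\beta_j=(q_j^+)^2-(q_j^-)^2$ and $\max_\pm|q_j^\pm|=|u_j|+|v_j|$. The \emph{noise level} at $w$ is $\nu(w)=\min_{j\notin S}\En g_j^2$.

\section{Related Works}\label{sec:related}

\textbf{Attraction to Saddle Points}. After \citep{ziyin2022}, \citet{ziyin2023} characterized the linearized dynamics at saddles with vanishing noise by a Lyapunov exponent. \citet{chemnitz} proved a nonlinear local criterion at interpolating minima. \citet{chen} gave local conditions for a diffusion model of SGD to be attracted to subnetworks, and showed a benefit for generalization in a linear teacher--student model. Conditions under which stochastic methods avoid saddles are studied in \citep{qiu}. Our results concern the discrete algorithm started anywhere.

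\textbf{Label Noise and Sparsity}. Fresh noise added to the labels at each step promotes sparsity in quadratically parametrized models \citep{haochen,li,pillaud}. The closest work is that of \citet{pillaud}. They show that the diffusion limit of this procedure solves a Lasso problem and recovers the support from any positive initialization, in noiseless linear regression. The interpretation of multiplicative noise as an $\ell_1$ penalty is theirs, and a fractional power of the weights was used as a potential by \citet{haochen}. Here the labels are corrupted once and then held fixed, and the features may be trained. The resulting spurious correlations are what create a critical learning rate.

\textbf{Large Learning Rates and Early Stopping}. \citet{andriushchenko} observed that SGD learns sparse features while a large learning rate keeps the loss from decreasing, and conjectured a general mechanism on the basis of a diffusion model. Theorem~\ref{thm:main} proves a statement of this kind for SGD itself. \citet{even} describe which interpolator SGD selects on diagonal networks when it does interpolate. With small initialization and early stopping, gradient descent also recovers sparse signals from noisy data \citep{vaskevicius,zhao}. The scale $\sqrt{\ln d/n}$ is familiar from the Lasso \citep{wainwright}, and its independence of the noise law from penalized quantile regression \citep{belloni}.

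\section{A Warm-up Example}\label{sec:warmup}

Consider one gate, with $L(u,v)=\En|uvx-y|$, $x_i=\pm1$ and $y_i\ne0$. If the sample correlation $a=\En[x\sign y]$ is nonzero, the origin is a strict saddle.

\begin{proposition}\label{prop:warm}
Let $B=1$, $0<\lambda<1$ and $|u_0|\neq|v_0|$. If $|a|<-\ln(1-\lambda^2)/(2\artanh\lambda)$, then SGD converges to the origin almost surely.
\end{proposition}

\textit{Proof}. Put $Z_t=\ln|q_t^+/q_t^-|/(2\artanh\lambda)$. Since $G_t=\pm1$, Eq.~\eqref{eq:mult} gives $Z_{t+1}=Z_t-G_t$ and
\[
\ln(|u_t|+|v_t|)=\tfrac12\ln|q_0^+q_0^-|+\tfrac t2\ln(1-\lambda^2)+|Z_t|\artanh\lambda .
\]
The walk $Z_t$ has the sign of $\beta_t$. The loss is convex in $\beta$ with slope $-a$ at zero, so the drift of $Z_t$ away from zero is at most $|a|$. Summing from the last time at which $|Z_t|\le1$ (or from time $0$) and using the martingale strong law gives $\limsup|Z_t|/t\le|a|$. The right side therefore tends to $-\infty$. $\square$

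The threshold is about $\lambda/2$, while an accidental correlation is of order $n^{-1/2}$. This suggests that SGD should close irrelevant gates once $\lambda$ exceeds the largest of $d$ such correlations. However, the proof cannot be repeated gate by gate. When $d\gg n$, the other gates can produce any pattern of residual signs, and $\En g_j$ can then be as large as $1$ in either direction. We will have to treat the gates together.

\section{Main Results}\label{sec:main}

\subsection{SGD Removes Every Irrelevant Branch}

Throughout, let $\tau=(Knd)^{-1/2}$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). There is a universal constant $C_0$ with the following property. Let $\delta\in(0,1)$, $\nu\in(0,1]$, and
\begin{equation}\label{eq:rate}
C_0\,\frac B\nu\sqrt{\frac{(k+1)P\ln(2nd/\delta)}{n}}\le\lambda\le\frac12 .
\end{equation}
With probability at least $1-\delta$ over the training set, the following holds for every initialization $w_0$. Let $T=\inf\{t:\nu(w_t)<\nu\}$ and $V_0=\sum_{j\notin S}\big(2+[\ln((|u_{j,0}|+|v_{j,0}|)/\tau)]_+\big)$. For each $\delta'\in(0,1)$, with probability at least $1-\delta'$ over the batches,
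\begin{equation}\label{eq:decay}
\max_{j\notin S}\,(|u_{j,t}|+|v_{j,t}|)\le\tau\exp\Big(\frac{2V_0}{\delta'}-\frac{\lambda^2\nu}{18B}\,t\Big)\qquad\text{for all finite }t\le T.
\end{equation}
Almost surely, if $\nu(w_t)\ge\nu$ for all large $t$, then every irrelevant gate converges to zero exponentially fast.
\end{theorem}

For the absolute loss, $\nu(w)=\min_{j\notin S}\En\phi_j^2$. Thus, if the branches have mean square at least $\nu$, then $T=\infty$ and the conclusion is unconditional. It applies even to a run started at a global minimum. The time needed is polynomial in $n$ and $d$, and logarithmic in the initial scale.

\textit{Proof Sketch}. Suppose that a set $A$ of irrelevant gates contains all those larger than $\tau$. The network is then, up to a negligible error, a subnetwork with $|A|+k$ branches. By convexity and symmetry, the population gradient pushes each gate of $A$ inward. The sampling error in the \emph{sum} of these gradients has variance of order $|A|/n$, and the subnetwork has complexity proportional to $|A|+k$. Hence the error per gate is small, however large $A$ is. We then use a potential that is logarithmic above $\tau$ and a fractional power below $\tau$. Its drift is a mixture of sums over exactly such sets $A$. See Secs.~\ref{app:potential} and~\ref{app:general}. $\square$

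For smooth losses, the noise vanishes when the data are fitted. The next result shows that a small initialization prevents this for all time.

\begin{corollary}\label{cor:smooth}
In Theorem~\ref{thm:main}, suppose also that $\ell'(\cdot,y)$ is $K$-Lipschitz, that $|\phi_j|\ge\kappa>0$, and that $\inf_a\E[\ell'(a,y)^2\mid x]\ge2\nu/\kappa^2$. If $|u_{j,0}|+|v_{j,0}|\le\tau(\delta/2d)^2$ for all $j\notin S$, then with probability at least $1-3\delta$ we have $T=\infty$ and
\[
\max_{j\notin S}(|u_{j,t}|+|v_{j,t}|)\le\tau e^{-\lambda^2\nu t/(18B)}\qquad\text{for all }t.
\]
\end{corollary}

For the logistic loss with $y\in\{0,1\}$, the infimum is the conditional variance of the label. The corollary applies even when the training set is separable.

\subsection{SGD Converges to a Saddle Point in Deep Networks}

Let the blocks $x^1,\dots,x^d$ be independent uniform sign vectors, and let $y$ be independent of them with a bounded density. Use the absolute loss, $f_0=0$, and the residual branches
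\[
\phi_1=x^1_1,\qquad \phi_j=\tfrac23x^j_1+\tfrac13\,\mathrm{net}(x^j;\theta_j)\quad(j\ge2).
\]
Here $\mathrm{net}$ is a fully connected network with $H$ layers, $W$ weights, and weight normalization. Every unit, including the output, maps its input $z$ to $a(\omega\cdot z/\|\omega\|)$, with its own weight vector $\omega\neq0$. The activation $a:\R\to[-1,1]$ is a fixed odd $C^2$ function with finitely many polynomial pieces. Networks with such an activation, $H$ layers and $W'$ parameters have pseudo-dimension $O(W'H(H+\ln W'))$ \citep{bartlett}. Thus (A2) holds with $P=O(WH(H+\ln(dW)))$.

\begin{theorem}\label{thm:deep}
Let $n$ be odd, let $d\ge2n$, and let $\lambda$ satisfy Eq.~\eqref{eq:rate} with $k=0$ and $\nu=1/9$. With probability at least $1-\delta-2^{-n}$ over the training set, $\min L=0$, and yet from every initialization SGD converges almost surely to a strict saddle point of $L$, with loss $\En|y|$.
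\end{theorem}

All layers are trained, and the entire parameter vector converges. This gives a positive answer to the first question of \citep{ziyin2022}, in its saddle point form, at any depth and width. For fixed branches and $\ln d=o(n)$, the required learning rate tends to zero as $n$ grows.

\subsection{The Critical Learning Rate Is Sharp}\label{sec:sharp}

For the remaining results, take the diagonal linear network with the absolute loss. Let $x$ be uniform on $\{\pm1\}^d$ and let
\[
y=\beta^*\cdot x+\zeta,\qquad S=\operatorname{supp}\beta^*,\qquad k=|S|\ge1,\qquad\|\beta^*\|\le R.
\]
The noise $\zeta$ is independent of $x$, is integrable, and has median zero. Its density $p$ is bounded and Lipschitz, with $p(0)>0$. We fix $p$, $R\ge1$, $B$ and $\epsilon\in(0,1)$, and let $n\to\infty$ with
\begin{equation}\label{eq:regime}
d\ge n,\qquad k^6\ln d=o(n),\qquad\lambda k\to0 .
\end{equation}
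Call an initialization \emph{nondegenerate} if $|u_{j,0}|\ne|v_{j,0}|$ for all $j$. This excludes only the hyperplanes $q_j^\pm=0$, which SGD can never leave.

\begin{theorem}\label{thm:sharp}
Let $\lambda_c=B\sqrt{8\ln d/n}$. With probability tending to one over the training set, the following hold almost surely, from every nondegenerate initialization.
\begin{enumerate}
\item[(i)] If $\lambda\ge(1+\epsilon)\lambda_c$, every gate outside $S$ converges to zero exponentially fast.
\item[(ii)] If $0<\lambda\le(1-\epsilon)\lambda_c$, some gate outside $S$ does not converge to zero.
\end{enumerate}
\end{theorem}

\textit{Proof Sketch}. Near $\beta^*$, the largest accidental correlation is $\sqrt{2\ln d/n}$, and the noise overcomes a correlation of $\lambda/(2B)$. This gives (ii). For (i), we show that the same constant bounds the average outward gradient on every large set $A$. When $|A|$ is comparable to $n/\ln d$, this follows from Harris's correlation inequality and a sample compression argument. Small sets are controlled by showing that SGD spends most of its time near $\beta^*$. See Secs.~\ref{app:sharp}--\ref{app:final}. $\square$

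\begin{remark}
The threshold depends neither on the initialization nor on the law or scale of the noise. To leading order, the learning rate that makes the true subnetwork locally attractive also makes it globally attractive.
\end{remark}

\subsection{SGD Can Generalize Better Than Every Global Minimum}

\begin{theorem}\label{thm:gen}
In case (i) of Theorem~\ref{thm:sharp}, there are constants $c,C$ depending only on $p,R,B,\epsilon$ such that the following also hold. No gate with $|\beta_j^*|\ge C\lambda$ converges to zero, and
\begin{equation}\label{eq:error}
\limsup_{T\to\infty}\Big\|\frac1T\sum_{t<T}\beta_t-\beta^*\Big\|^2\le Ck\lambda^2 .
\end{equation}
In contrast, every $\beta$ with zero training loss has $\|\beta-\beta^*\|^2\ge cn/d$.
\end{theorem}

Take $\lambda=(1+\epsilon)\lambda_c$. If the nonzero coefficients exceed $C\lambda$, the surviving gates are exactly $S$. The error is $O(k\ln d/n)$, which is the minimax rate for Gaussian noise \citep{raskutti}. When $2n\le d=o(n^2/(k\ln d))$, this is smaller than the error of every global minimum. The lower bound for interpolators is the standard one \citep{muthukumar}.

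\begin{remark}
For $d\ge2n$, the subspace to which SGD converges contains no local minimum of $L$, with high probability. Indeed, $L$ is convex in $\beta$ and the map $(u,v)\mapsto\beta$ is open, so every local minimum is global and has zero loss. A model with $k<n$ coefficients cannot fit the noisy labels.
\end{remark}

\section{Discussion}

For the networks studied here, attraction to a collapsed subnetwork determines the outcome of training from arbitrary starting points. It also has a statistical meaning: in the diagonal network, $\lambda/(2B)$ acts as a significance level for the correlation between a feature and the signs of the residuals. A saddle whose negative curvature comes only from sampling error is one that SGD does well not to escape.

The results have limits. The branches are combined additively through scalar gates, and the irrelevant inputs must be sign symmetric. Lemma~\ref{lem:potential} does not use these last two structural assumptions, additivity and symmetry, but we have not verified its hypothesis for densely connected networks or correlated designs. For smooth losses and large initializations, the conclusion is conditional on the noise level, and the squared loss is not covered. We have not optimized the power of $k$ in Eq.~\eqref{eq:regime}.

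\begin{thebibliography}{99}\small
\bibitem[Andriushchenko et~al.(2023)]{andriushchenko} M.~Andriushchenko, A.~Varre, L.~Pillaud-Vivien, N.~Flammarion. SGD with large step sizes learns sparse features. ICML, 2023.
\bibitem[Bartlett et~al.(1998)]{bartlett} P.~Bartlett, V.~Maiorov, R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 1998.
\bibitem[Belloni and Chernozhukov(2011)]{belloni} A.~Belloni, V.~Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.}, 2011.
\bibitem[Boucheron et~al.(2005)]{bbl} S.~Boucheron, O.~Bousquet, G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 2005.
\bibitem[Bousquet(2002)]{bousquet} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.}, 2002.
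\bibitem[Chemnitz and Engel(2024)]{chemnitz} D.~Chemnitz, M.~Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209.
\bibitem[Chen et~al.(2023)]{chen} F.~Chen, D.~Kunin, A.~Yamamura, S.~Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.
\bibitem[Even et~al.(2023)]{even} M.~Even, S.~Pesme, S.~Gunasekar, N.~Flammarion. (S)GD over diagonal linear networks: implicit regularisation, large stepsizes and edge of stability. arXiv:2302.08982.
\bibitem[HaoChen et~al.(2021)]{haochen} J.~HaoChen, C.~Wei, J.~Lee, T.~Ma. Shape matters: understanding the implicit bias of the noise covariance. COLT, 2021.
\bibitem[Harris(1960)]{harris} T.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 1960.
\bibitem[Li et~al.(2022)]{li} Z.~Li, T.~Wang, S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
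\bibitem[Littlestone and Warmuth(1986)]{lw} N.~Littlestone, M.~Warmuth. Relating data compression and learnability. Technical report, 1986.
\bibitem[Muthukumar et~al.(2020)]{muthukumar} V.~Muthukumar, K.~Vodrahalli, V.~Subramanian, A.~Sahai. Harmless interpolation of noisy data in regression. \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
\bibitem[Pillaud-Vivien et~al.(2022)]{pillaud} L.~Pillaud-Vivien, J.~Reygner, N.~Flammarion. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. COLT, 2022.
\bibitem[Qiu et~al.(2026)]{qiu} J.~Qiu, B.~Ma, A.~Milzarek, J.~Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework. arXiv:2608.03001.
\bibitem[Raskutti et~al.(2011)]{raskutti} G.~Raskutti, M.~Wainwright, B.~Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inf. Theory}, 2011.
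\bibitem[van der Vaart and Wellner(1996)]{vdv} A.~van der Vaart, J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Va\v{s}kevi\v{c}ius et~al.(2019)]{vaskevicius} T.~Va\v{s}kevi\v{c}ius, V.~Kanade, P.~Rebeschini. Implicit regularization for optimal sparse recovery. NeurIPS, 2019.
\bibitem[Wainwright(2009)]{wainwright} M.~Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem[Zhao et~al.(2019)]{zhao} P.~Zhao, Y.~Yang, Q.-C.~He. High-dimensional linear regression via implicit regularization. arXiv:1903.09367.
\bibitem[Ziyin et~al.(2022)]{ziyin2022} L.~Ziyin, B.~Li, J.~Simon, M.~Ueda. SGD with a constant large learning rate can converge to local maxima. ICLR, 2022. arXiv:2107.11774.
\bibitem[Ziyin et~al.(2023)]{ziyin2023} L.~Ziyin, B.~Li, T.~Galanti, M.~Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.
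\end{thebibliography}

\appendix
\section{Delayed Proofs}\label{app:proofs}

\subsection{Frequently Used Facts}

Besides Sauer's lemma and Hoeffding's inequality, we use the following standard results.
\begin{enumerate}
\item[(F1)] A nonnegative supermartingale started at $V$ is almost surely bounded, and reaches a level $a$ with probability at most $V/a$. A martingale $M_t$ satisfies $M_t/t\to0$ almost surely on the event $\sum_t t^{-2}\E[(M_{t+1}-M_t)^2\mid\mathcal F_t]<\infty$.
\item[(F2)] For a class of sets $U$ of VC dimension $m\ge1$ and a fixed function $\xi$, we have $\E\sup_U|(\En-\E)\xi1_U|\le C\sqrt{m\E\xi^2/n}$ \citep[Theorems 2.6.7 and 2.14.1]{vdv}.
\item[(F3)] Let $Z=\sup_\psi(\En-\E)\psi$, where each $\psi$ has variance at most $s$ and $|\psi-\E\psi|\le b$. With probability at least $1-e^{-z}$, we have $Z\le\E Z+\sqrt{2z(s+2b\E Z)/n}+bz/(3n)$ \citep{bousquet}.
\item[(F4)] Suppose that a class of sets has at most $e^z$ traces on any $2n$ points, with $z\ge1$. With probability at least $1-e^{-z}$, every member satisfies $|\En1_U-\Prob(U)|\le C(\sqrt{\Prob(U)z/n}+z/n)$ \citep[Theorem 5.1]{bbl}.
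\item[(F5)] Two nondecreasing functions of independent signs have nonnegative covariance \citep{harris}.
\end{enumerate}

\subsection{A Global Supermartingale}\label{app:potential}

Call $(A,\sigma)$ \emph{admissible at $w$} if $A$ is a nonempty set of irrelevant indices that contains every $j\notin S$ with $|u_j|+|v_j|>\tau$, and $\sigma\in\{-1,0,1\}^A$ satisfies $\sigma_j\beta_j\ge0$. The total outward gradient is
\[
Q(w;A,\sigma)=-\sum_{j\in A}\sigma_j\En g_j .
\]
Let $F(X)=X$ for $0\le X\le1$ and $F(X)=1+\ln X$ for $X\ge1$. Fix $\gamma\in(0,1)$. For $\tau'>0$, put $X_j^\pm=(|q_j^\pm|/\tau')^\gamma$ and define
\[
V(w;\tau')=\sum_{j\notin S,\,\pm}F(X_j^\pm),\qquad
\Omega(w;\tau')=\sum_{j\notin S,\,\pm}(X_j^\pm\wedge1),\qquad
\Lambda=\frac{(1-\gamma)\lambda\nu}{2B(1+\lambda)^2}.
\]

\begin{lemma}\label{lem:potential}
Fix a training set, $0<\lambda<1$ and $\mu,b\ge0$. Suppose that $\nu(w)\ge\nu$ and that $Q(w;A,\sigma)\le\mu|A|+b$ for all admissible pairs. Let $w'$ be the next iterate. For $\tau'\le\tau$ and $\omega\in\R$,
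\[
\E V(w';\tau'e^\omega)\le V(w;\tau')+\big(e^{-\gamma\omega}[1+\gamma\lambda(\mu-\Lambda)]-1\big)\Omega(w;\tau')+e^{-\gamma\omega}\gamma\lambda b .
\]
\end{lemma}

\textit{Proof}. Since $F$ is concave, $F(XY)\le F(X)+(X\wedge1)(Y-1)$. By Eq.~\eqref{eq:mult}, the relevant factors are $Y=e^{-\gamma\omega}(1\mp\lambda G_j)^\gamma$. Taylor's theorem and $\E G_j^2\ge\En g_j^2/B\ge\nu/B$ give
\[
\E(1\mp\lambda G_j)^\gamma\le1\mp\gamma\lambda\En g_j-\gamma\lambda\Lambda .
\]
With $c_j^\pm=X_j^\pm\wedge1$, it remains to prove
\begin{equation}\label{eq:layer}
-\sum_{j\notin S}(c_j^+-c_j^-)\En g_j\le\mu\Omega+b.
\end{equation}
For $\alpha\in(0,1)$, let $A_\alpha=\{j\notin S:\max_\pm c_j^\pm>\alpha\}$ and $\sigma^\alpha_j=1\{c_j^+>\alpha\}-1\{c_j^->\alpha\}$. Every irrelevant gate larger than $\tau$ belongs to $A_\alpha$, because $\tau'\le\tau$. If $\sigma_j^\alpha=\pm1$, then $|q_j^\pm|>|q_j^\mp|$, so $\sigma_j^\alpha\beta_j>0$. Thus $(A_\alpha,\sigma^\alpha)$ is admissible unless $A_\alpha$ is empty. The left side of Eq.~\eqref{eq:layer} equals $\int_0^1Q(w;A_\alpha,\sigma^\alpha)\,d\alpha$, and $\int_0^1|A_\alpha|\,d\alpha\le\Omega$. $\square$

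We mostly use the following consequence. Suppose that $\mu_t\ge0$ is a function of $w_t$, and that $Q(w_t;A,\sigma)\le\mu_t|A|$ for all admissible pairs. Choose $\tau_0\le\tau$ and put
\begin{equation}\label{eq:tau}
\tau_{t+1}=\tau_te^{\lambda(\mu_t-\Lambda)}.
\end{equation}
Since $1+a\le e^a$, the process $V(w_t;\tau_t)$, stopped when $\nu(w_t)<\nu$ or $\tau_t>\tau$, is a nonnegative supermartingale. Since $F(X)\ge\ln X$,
\begin{equation}\label{eq:readout}
\max_{j\notin S}(|u_{j,t}|+|v_{j,t}|)\le\tau_te^{V(w_t;\tau_t)/\gamma}.
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:smooth} and Theorem~\ref{thm:deep}}\label{app:general}

\begin{lemma}\label{lem:general}
Let $\mu=C\sqrt{(k+1)P\ln(2nd/\delta)/n}$, where $C$ is a large universal constant. With probability at least $1-\delta$, we have $Q(w;A,\sigma)\le\mu|A|$ for all $w$ and all pairs admissible at $w$.
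\end{lemma}

\textit{Proof}. Fix $(A,\sigma)$, and put $s=|A|$, $\iota=1/(Kn)$ and $D=(s+k+1)P\ln(2nd/\delta)$. All suprema below are over the $w$ at which this pair is admissible.

\emph{Step 1: the mean.} Let $\xi=\sum_{j\in A}\sigma_j\phi_j$ and $f^A=f_0+\sum_{j\in A\cup S}\beta_j\phi_j$. Then $|f-f^A|\le d\tau^2/4=\iota/4$. Since $\ell'$ is nondecreasing, $Q\le\En\psi$, where
\begin{equation}\label{eq:psi}
\psi=-\ell'(f^A-\iota,y)\,\xi_++\ell'(f^A+\iota,y)\,\xi_- .
\end{equation}
For $j\in A$, write $f^A=a+\beta_j\phi_j$. Flipping $x^j$ leaves $a$ unchanged and negates $\phi_j$. Hence
\[
\E[\ell'(f^A,y)\sigma_j\phi_j]=\tfrac12\E\big[\sigma_j\phi_j\{\ell'(a+\beta_j\phi_j,y)-\ell'(a-\beta_j\phi_j,y)\}\big]\ge0 .
\]
The same symmetry makes the $\phi_j$, $j\in A$, orthogonal. With (A1), we obtain
\begin{equation}\label{eq:mean}
\E\psi\le sK\iota=s/n,\qquad\E\psi^2\le\E\xi^2\le s.
\end{equation}

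\emph{Step 2: discretization.} Add an independent copy of the sample, with average $\En'$. On these $2n$ points, round the values of $\phi_j$ for $j\in A$, and of $\ell'(f^A\pm\iota,y)$, down to multiples of $1/n$. Each rounding is determined by $O(n^2)$ comparisons of $\phi_j$ or $f^A$ with fixed levels. By (A2) and Sauer's lemma, there are at most $e^{CD}$ roundings. Parameters with the same rounding have values of $\psi$ within $2s/n$ of each other.

\emph{Step 3: the empirical norm.} We claim that, with probability at least $1-e^{-3D}$,
\begin{equation}\label{eq:norm}
\sup\sum_{i=1}^{2n}\xi(x_i)^2\le Cs(n+D).
\end{equation}
By (A3), we may condition on the sample and multiply each $\phi_j(x_i)$, $j\in A$, by an independent uniform sign. Before drawing these signs, choose one representative of each rounding. For a representative, the $\xi(x_i)$ are independent and satisfy $\E e^{\xi(x_i)^2/(4s)}\le\sqrt2$. Markov's inequality and a union bound prove Eq.~\eqref{eq:norm} for all representatives. Passing to other parameters changes each $\xi(x_i)$ by at most $s/n$, which is absorbed because $s\le D$.

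\emph{Step 4: the deviation.} If $D>n$, then $|\psi|\le|\xi|$ and Eq.~\eqref{eq:norm} give $\En\psi\le C\sqrt{sD/n}$. Suppose that $D\le n$, and take $t=C'\sqrt{sD/n}$ with $C'$ large. By Eq.~\eqref{eq:mean} and Chebyshev's inequality for the second sample,
\[
\Prob\big(\sup(\En-\E)\psi>2t\big)\le2\,\Prob\big(\sup(\En-\En')\psi>t\big).
\]
Now swap the two samples independently at each index. The event in Eq.~\eqref{eq:norm} is invariant under these swaps. On that event, Hoeffding's inequality and a union bound over the representatives bound the conditional probability of $\sup(\En-\En')\psi>t$ by $e^{-3D}$.

In both cases, $\sup Q\le C\sqrt{sD/n}\le\mu s$ with probability at least $1-4e^{-3D}$. There are at most $(3d)^s$ pairs of size $s$, and $\sum_{s\ge1}4(3d)^se^{-3D}\le\delta$. $\square$

\medskip
\textit{Proof of Theorem~\ref{thm:main}}. Work on the event of Lemma~\ref{lem:general} and take $\gamma=1/2$. Then $\Lambda\ge\lambda\nu/(9B)$, while Eq.~\eqref{eq:rate} gives $\mu\le\lambda\nu/(18B)$. Use Eq.~\eqref{eq:tau} with $\tau_0=\tau$ and $\mu_t=\mu$, so that $\tau_t\le\tau e^{-\lambda^2\nu t/(18B)}$. We have $V(w_0;\tau)\le V_0$. Thus (F1) and Eq.~\eqref{eq:readout} give Eq.~\eqref{eq:decay}. For the last assertion, restart the argument at each deterministic time and use the almost sure boundedness in (F1). $\square$

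\medskip
\textit{Proof of Corollary~\ref{cor:smooth}}. Let $f^\emptyset=f_0+\sum_{j\in S}\beta_j\phi_j$. Apply Steps 2 and 4 to the functions $\ell'(f^\emptyset,y)^2$, which lie in $[0,1]$. With probability at least $1-\delta$, their empirical and population means differ by at most $\mu$, uniformly in the parameters. If all irrelevant gates are at most $\tau$, then $|\ell'(f,y)^2-\ell'(f^\emptyset,y)^2|\le2/n\le\mu$. At every such $w$ we therefore have $\nu(w)\ge2\nu-2\kappa^2\mu\ge\nu$.

The initialization gives $V(w_0;\tau)\le\delta$. With probability at least $1-\delta$, the stopped supermartingale stays below $1$. All irrelevant gates are then at most $\tau_t\le\tau$, up to and including time $T$. If $T$ were finite, this would give $\nu(w_T)\ge\nu$, a contradiction. $\square$

\medskip
\textit{Proof of Theorem~\ref{thm:deep}}. Here $S=\emptyset$ and $|\phi_j|\ge1/3$, so $T=\infty$. By Theorem~\ref{thm:main}, $(u_t,v_t)\to0$ exponentially fast. The gradient with respect to a normalized weight vector is orthogonal to that vector, so its norm never decreases. The gradients $\nabla_\theta\phi_j$ are therefore bounded along the trajectory. It follows that $\sum_t\|\theta_{t+1}-\theta_t\|<\infty$, and $w_t$ converges to a point $(0,0,\theta_\infty)$ with nonzero weight vectors.

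Almost surely, all $y_i\ne0$. Near the limit we then have
\[
L=\En|y|-\sum_ju_jv_j\,\En[\phi_j\sign y].
\]
The limit is thus stationary. The Hessian block of $(u_1,v_1)$ has eigenvalues $\pm\En[x_1^1\sign y]$, which are nonzero because $n$ is odd.

Finally, choose all first-layer weight vectors to be the first coordinate vector. Each $\phi_j$ is then a positive multiple of $x_1^j$. A subspace of dimension $i$ contains at most $2^i$ sign vectors, so a random $n\times d$ sign matrix has rank $n$ with probability at least $1-2^{n-d}$. On this event, $\min L=0$. $\square$

\subsection{The Sharp Constant}\label{app:sharp}

From now on we work in the setting of Sec.~\ref{sec:sharp}, with $n$ large. Here $\nu(w)=\nu=1$, and we may take $K=\max(1,4\sup p)$. Constants may depend on $p,R,B,\epsilon$. ``With high probability'' means with probability tending to one. Put
\[
\mu_0=\sqrt{2\ln d/n},\qquad\gamma=\epsilon/4,\qquad\mu=(1+\gamma)\mu_0,\qquad\eta=\max(\lambda,\mu_0).
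\]
Then $\lambda_c=2B\mu_0$, and Eq.~\eqref{eq:regime} gives $\mu_0k^3\to0$ and $\eta k\to0$.

\begin{lemma}\label{lem:sharp}
With high probability, $Q(w;A,\sigma)\le\mu\max(|A|,k)$ for all $w$ and all pairs admissible at $w$.
\end{lemma}

\textit{Proof}. By enlarging $A$ and extending $\sigma$ by zero, we may assume that $s=|A|\ge k$. Fix $(A,\sigma)$ and let $m=s+k\le2s$. The function $\xi=\sum_{j\in A}\sigma_jx^j$ no longer depends on $w$, and $\E e^{t|\xi|}\le2e^{st^2/2}$. It suffices to bound the failure probability for this pair by $\exp(-s(\ln d+\sqrt{\ln d}))$, up to a constant factor, since there are at most $(3d)^s$ pairs.

\emph{Case 1: $s\le n/(\ln d)^3$.} Let $M=\sqrt{2\ln n}$ and $z=s(\ln d+\sqrt{\ln d})$. Define $\tilde\psi$ as in Eq.~\eqref{eq:psi}, with $\xi$ clipped to $[-M\sqrt s,M\sqrt s]$. Then $|\psi-\tilde\psi|\le Y:=(|\xi|-M\sqrt s)_+$, and $\E e^{MY/\sqrt s}\le1+2/n$. Consequently $\E Y\le2\sqrt s/(Mn)$, and $\En Y\le\sqrt s(z+2)/(Mn)$ with probability at least $1-e^{-z}$. Both bounds are $o(s\mu_0)$.

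The two sign factors in $\tilde\psi$ range over halfspace classes of VC dimension at most $m+1$. By (F2), $Z=\sup(\En-\E)\tilde\psi$ has mean at most $Cs/\sqrt n=o(s\mu_0)$. Apply (F3) with $b=2M\sqrt s$. Since $M\mu_0\sqrt s\to0$ uniformly in this case, we get
\[
Z\le(1+o(1))\sqrt{2zs/n}+o(s\mu_0)=(1+o(1))s\mu_0
\]
with probability at least $1-e^{-z}$. With Eq.~\eqref{eq:mean}, this proves the claim.

\emph{Case 2: $s>n/(\ln d)^3$.} For $b\in\R^{A\cup S}$, let $\psi_b$ be given by Eq.~\eqref{eq:psi} with $f^A=b\cdot x$, and let $r_b=\ell'(b\cdot x,y)$. Suppose that $\sigma_jb_j\ge0$ for all $j\in A$, and let $t>0$. Condition on $y$ and on all coordinates except those with $\sigma_j\ne0$. Both $r_b$ and $\sinh(t\xi)$ are nondecreasing in the remaining independent signs $\sigma_jx^j$, and $\sinh(t\xi)$ has mean zero. By (F5),
\[
\E e^{-tr_b\xi}=\E\cosh(t\xi)-\E[r_b\sinh(t\xi)]\le e^{st^2/2}.
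\]
We have $\psi_b=-r_b\xi$ unless $|b\cdot x-y|\le\iota$, an event of probability at most $1/n$ given $x$. Therefore
\begin{equation}\label{eq:mgf}
\E e^{t\psi_b}\le(1+2/n)e^{st^2/2}.
\end{equation}

We make this uniform by sample compression \citep{lw}. Let the pair be admissible at $w$, and put $r_i=\ell'(\beta\cdot x_i,y_i)$. The polyhedron
\[
\{b\in\R^{A\cup S}:\ \sigma_jb_j\ge0\ (j\in A),\quad r_i(b\cdot x_i-y_i)\ge-\iota/2\ (i\le n)\}
\]
contains the restriction of $\beta$. It therefore has a nonempty minimal face, which is the solution set of at most $m$ of its constraints taken as equalities. Let $b$ be the point of least norm in this face. Then $\ell'(b\cdot x_i-\iota,y_i)\le r_i\le\ell'(b\cdot x_i+\iota,y_i)$ for every $i$. If $I$ is the set of sample indices used in the equalities, it follows that
\begin{equation}\label{eq:code}
nQ\le\sum_{i\in I}|\xi(x_i)|+\sum_{i\notin I}\psi_b(x_i,y_i).
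\end{equation}
The equalities are specified by a list of at most $m$ items, each an index $j$ or a pair $(i,r_i)$. The number of lists is at most $(e(2n+m)/m)^m=e^{O(s\ln\ln d)}$.

For a fixed list, $b$ depends only on the samples in $I$. Condition on them, and discard the outcome if $b$ is undefined or violates the sign constraints. By Eq.~\eqref{eq:mgf}, the right side of Eq.~\eqref{eq:code} has exponential moment at most $2^me^2e^{nst^2/2}$ on the retained outcomes. Taking $t=\mu$, the probability that it exceeds $ns\mu$ is at most $2^me^2d^{-(1+\gamma)^2s}$. A union bound over the lists finishes the proof. $\square$

\subsection{The Gradient at Sparse Points}

For a parameter $w$, let $J=S\cup\{j:|u_j|+|v_j|>\tau\}$, and from now on let $m=|J|$. Let $\beta_J$ be $\beta$ with its other coordinates set to zero, so that $\|\beta-\beta_J\|_1\le\iota$. Put
\[
\Delta=\beta_J-\beta^*,\quad\rho=\|\Delta\|\wedge\|\Delta\|^2,\quad\Gamma=\E[\ell'(\beta_J\cdot x,y)x],\quad a_j=\En[\ell'(\beta^*\cdot x,y)x^j].
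\]
Let $h(a)=2\Prob(\zeta\le a)-1$, so that $\Gamma=\E[h(\Delta\cdot x)x]$. Averaging over $x^j$ gives
\begin{equation}\label{eq:pop}
\Gamma_j=\Delta_j\int_{-1}^1\E\,p\Big(t\Delta_j+\sum_{l\ne j}\Delta_lx^l\Big)dt=\Delta_j\big(2p(0)+O(\|\Delta\|\wedge1)\big).
\end{equation}
In particular, $\Gamma_j$ is a nonnegative multiple of $\Delta_j$. We also have $ah(a)\ge c(|a|\wedge a^2)$, and the Paley--Zygmund inequality gives $\Prob(|\Delta\cdot x|\ge\|\Delta\|/2)\ge3/16$. Hence
\begin{equation}\label{eq:coercive}
\Gamma\cdot\Delta\ge c\rho .
\end{equation}

\begin{lemma}\label{lem:gradient}
With high probability, every $w$ with $m\le1/\mu_0$ satisfies
\begin{align}
\|(\En g-\Gamma)_J\|&\le C\mu_0\sqrt m,\label{eq:grad2}\\
\max_{j\le d}|\En g_j-\Gamma_j-a_j|&\le C\mu_0\sqrt m\,\big((\|\Delta\|\wedge1)+m\mu_0^2\big)^{1/2}.\label{eq:gradinf}
\end{align}
Moreover, $\En|y|\le C$, $\En|\beta^*\cdot x|\le2R$, $\max_j|a_j|\le\mu$ and $\max_{j\notin S}|a_j|\ge(1-\gamma)\mu_0$.
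\end{lemma}

\textit{Proof}. Consider Boolean combinations of at most four halfspaces in $(x,y)$, each involving at most $m$ coordinates of $x$. They have $d^{O(m)}$ traces on $2n$ points. By (F4), with high probability, for all $m$ and all such sets $U$,
\begin{equation}\label{eq:vc}
|\En1_U-\Prob(U)|\le C\big(\mu_0\sqrt{m\Prob(U)}+m\mu_0^2\big).
\end{equation}
Let $r=\ell'(\beta_J\cdot x,y)$ and $r^*=\ell'(\beta^*\cdot x,y)$. The sign $\ell'(\beta\cdot x,y)$ differs from $r$ only when $|\beta_J\cdot x-y|\le\iota$. By Eq.~\eqref{eq:vc}, this affects a fraction at most $Cm\mu_0^2$ of the sample.

For a unit vector $b$ supported on $J$, write
\[
r\,b\cdot x=\int_0^{\sqrt m}\big(1\{r\,b\cdot x>t\}-1\{r\,b\cdot x<-t\}\big)dt.
\]
Both events have probability at most $2e^{-t^2/2}$. Integrating Eq.~\eqref{eq:vc} gives $|b\cdot(\En g-\Gamma)|\le C(\mu_0\sqrt m+\mu_0^2m^{3/2})$, which proves Eq.~\eqref{eq:grad2}.

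The function $(r-r^*)x^j$ takes values in $\{0,\pm2\}$. It is nonzero with probability at most $\Prob(|\zeta|\le|\Delta\cdot x|)\le C(\|\Delta\|\wedge1)$. Applying Eq.~\eqref{eq:vc} to its two nonzero level sets proves Eq.~\eqref{eq:gradinf}.

The bounds on $\En|y|$ and $\En|\beta^*\cdot x|$ follow from the law of large numbers and Chebyshev's inequality. The $a_j$ are independent averages of $n$ uniform signs. For fixed $\alpha>0$, the binomial moderate deviation estimate gives $\Prob(|a_j|\ge\alpha\mu_0)=d^{-\alpha^2+o(1)}$, because $\ln d=o(n)$. This proves the last two claims. $\square$

\subsection{SGD Spends Most of Its Time Near the Signal}

Fix a training set for which Lemmas~\ref{lem:sharp} and~\ref{lem:gradient} hold, and a nondegenerate initialization. Write $\av(b_t)=\limsup_T\frac1T\sum_{t<T}b_t$ and $N=(\|u\|^2+\|v\|^2)/2$.

\begin{lemma}\label{lem:track}
Almost surely,
\begin{equation}\label{eq:track}
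\av(\rho_t\wedge1)\le C\eta\sqrt k+C\av(1\{m_t>1/\eta\}).
\end{equation}
On the event that $m_t=k$ for all large $t$, we also have $\sum_tN_t^2/t^2<\infty$ and $\av(\rho_t)\le C\eta\sqrt k$ almost surely.
\end{lemma}

\textit{Proof}. Each step multiplies $|q_j^+q_j^-|$ by $1-\lambda^2G_j^2$, and $\E G_j^2\ge1/B$. These products therefore tend to zero almost surely. Since $N\le\|\beta\|_1+\frac12\sum_j|q_j^+q_j^-|$, at all large times
\begin{equation}\label{eq:N}
N\le\sqrt m\,\|\Delta\|+R\sqrt k+2 .
\end{equation}
Suppose that Eq.~\eqref{eq:N} holds and that $m\le1/\eta$. Eqs.~\eqref{eq:coercive} and~\eqref{eq:grad2} give
\begin{equation}\label{eq:Theta}
\Theta:=-2(\beta-\beta^*)\cdot\En g+\lambda N\le-2c\rho+C\eta\sqrt m\,\|\Delta\|+C\eta\sqrt k\le-c\rho+C\eta\sqrt k .
\end{equation}
The last step uses $\eta^2m\le\eta\to0$, treating $\|\Delta\|\le1$ and $\|\Delta\|>1$ separately.

Let $N_*=C_1/\sqrt\eta$, with $C_1$ a large constant, and define
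\[
\Phi=N_*F(N/N_*)-2\sum_{j\in S}|\beta_j^*|\ln\big|q_j^{\sign\beta_j^*}\big|.
\]
This function has bounded increments. It is bounded below because $(q_j^\pm)^2\le4N$ and $N_*\ge\|\beta^*\|_1$. The next value $N'$ of $N$ satisfies $\E N'\le N-2\lambda\beta\cdot\En g+\lambda^2N$. Put $\chi=1\wedge(N_*/N)$. By the concavity of $F$ and the bound $-\ln(1-a)\le a+a^2$ for $|a|\le1/2$,
\[
\frac{\E\Phi'-\Phi}{\lambda}\le\chi\Theta+2(1-\chi)\,\beta^*\cdot\En g+2\lambda R\sqrt k .
\]
We bound the right side in three cases, using $|\beta^*\cdot\En g|\le2R$.
\begin{itemize}
\item If $m\le1/\eta$ and $N\le N_*$, it is at most $-c\rho+C\eta\sqrt k$.
\item If $m\le1/\eta$ and $N>N_*$, Eq.~\eqref{eq:N} gives $\|\Delta\|\ge N\sqrt\eta/2\ge1$. Then $\chi\rho\ge C_1/2$, and the right side is at most $-1$ for large $C_1$.
\item In every case it is at most $C$, because $-\beta\cdot\En g\le\En|y|$ and $\chi\lambda N\le C_1\sqrt\eta$.
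\end{itemize}
Sum over time. The martingale part is $o(T)$ by (F1), and Eq.~\eqref{eq:track} follows.

If $m=k$ and Eq.~\eqref{eq:N} holds, then Eq.~\eqref{eq:Theta} gives $\E N'-N\le\lambda(C-cN/\sqrt k)$. Since $|N'-N|\le3\lambda N$ and $\lambda\sqrt k\to0$,
\[
\E N'^2\le(1-c\lambda/\sqrt k)N^2+C .
\]
Fix a time $t_0$, and set the process to zero from the first time $t\ge t_0$ at which $m=k$ or Eq.~\eqref{eq:N} fails. The resulting process has bounded second moments. Taking a union over $t_0$ shows that $\sum_tN_t^2/t^2<\infty$ on the stated event. We can then repeat the drift argument with $N$ in place of $N_*F(N/N_*)$, so that $\chi=1$. The increments are $O(1+N_t)$, so (F1) still applies, and we get $\av(\rho_t)\le C\eta\sqrt k$. $\square$

\subsection{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:gen}}\label{app:final}

Let $e_t$ be the right side of Eq.~\eqref{eq:gradinf} at time $t$, with $m$ replaced by $2k$. Note that $\rho\wedge1=(\|\Delta\|\wedge1)^2$. Whenever $\av(\rho_t\wedge1)\le C\eta k$, Jensen's inequality and $\mu_0k^3\to0$ give
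\begin{equation}\label{eq:e}
\av(e_t)\le C\mu_0\sqrt k\,\big((\eta k)^{1/4}+\mu_0\sqrt k\big)=o(\eta).
\end{equation}

\textit{Proof of Theorem~\ref{thm:sharp}(i)}. Here $\eta=\lambda$. Our choice of $\gamma$ gives $\Lambda-\mu\ge c\lambda$.

First apply Lemma~\ref{lem:potential} with $\tau'=\tau$, $\omega=0$ and $b=\mu k$, as Lemma~\ref{lem:sharp} permits. The nonnegative process $V(w_t;\tau)$ has bounded increments, and $\Omega(w_t;\tau)\ge m_t-k$. By (F1),
\[
\av(m_t-k)\le\frac{\mu k}{\Lambda-\mu}\le Ck .
\]
Eq.~\eqref{eq:track} now gives $\av(\rho_t\wedge1)\le C\eta k$, so Eq.~\eqref{eq:e} holds almost surely.

Next, every pair admissible at $w_t$ satisfies $Q\le(\mu+e_t)|A|$. For $|A|\ge k$ this is Lemma~\ref{lem:sharp}. For $|A|<k$ we have $m_t<2k$, and the claim follows from Eq.~\eqref{eq:gradinf}, because $|a_j|\le\mu$ and $\sigma_j\Gamma_j\ge0$ by Eq.~\eqref{eq:pop}.

Use Eq.~\eqref{eq:tau} with $\mu_t=\mu+e_t$. By Eq.~\eqref{eq:e}, the ratio $\tau_t/\tau_0$ almost surely decays exponentially. Neither this ratio nor the trajectory depends on $\tau_0$. Consider all the choices $\tau_0=\tau/l$, $l\in\mathbb N$. Almost surely, all the corresponding stopped supermartingales are bounded, and one of them is never stopped. Eq.~\eqref{eq:readout} completes the proof. $\square$

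\medskip
\textit{Proof of Theorem~\ref{thm:sharp}(ii)}. Here $\eta\le C\mu_0$. Choose $j\notin S$ with $|a_j|\ge(1-\gamma)\mu_0$. Let $q=q_j^-$ if $a_j>0$, and $q=q_j^+$ otherwise.

Consider the event that all gates outside $S$ tend to zero. On it, $m_t=k$ and $\Gamma_j=0$ for large $t$, and Lemma~\ref{lem:track} gives Eq.~\eqref{eq:e}. At these times $|\En g_j-a_j|\le e_t\le C\mu_0\sqrt k$. Hence
\[
\E G_j^2\le1/B+(\En g_j)^2=(1+o(1))/B.
\]
For $|a|\le\lambda$ we have $\ln(1+a)\ge a-a^2/(2(1-\lambda)^2)$. Since $q_0\ne0$, Eq.~\eqref{eq:mult} and (F1) yield
\[
\liminf_{t\to\infty}\frac{\ln|q_t|}{t}\ge\lambda\Big((1-\gamma)\mu_0-o(\mu_0)-(1+o(1))\frac\lambda{2B}\Big)>0,
\]
because $\lambda/(2B)\le(1-\epsilon)\mu_0$. This contradicts $q_t\to0$, so the event has probability zero. $\square$

\medskip
\textit{Proof of Theorem~\ref{thm:gen}}. By Theorem~\ref{thm:sharp}(i), eventually $m_t=k$. Lemma~\ref{lem:track} gives $\av(\rho_t)\le C\lambda\sqrt k$ and $N_t=O(t)$. For $j\in S$ and either sign,
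\[
\tfrac12\ln(4N_T)\ge\ln|q_{j,T}^\pm|\ge\ln|q_{j,0}^\pm|\mp\lambda\sum_{t<T}G_{j,t}-\lambda^2T .
\]
The time averages of $G_{j,t}$ thus have all their limit points in $[-\lambda,\lambda]$. By (F1), so do those of $\En g_j$. Eq.~\eqref{eq:grad2} then gives $\limsup_T\|\frac1T\sum_{t<T}\Gamma_t\|\le C\lambda\sqrt k$. Eq.~\eqref{eq:pop} gives $\|\Gamma-2p(0)\Delta\|\le C\rho$. Since the coordinates outside $S$ tend to zero, Eq.~\eqref{eq:error} follows.

Suppose that $\beta_{j,t}\to0$ for some $j\in S$. By Eq.~\eqref{eq:pop}, every limit point of the time averages of $\Gamma_j$ has the form $-\beta_j^*(2p(0)+o(1))$. By Eqs.~\eqref{eq:gradinf} and~\eqref{eq:e}, its absolute value is at most $\lambda+\mu+o(\lambda)$. Hence $|\beta_j^*|<C\lambda$.

Finally, let $\mathbf X$ be the $n\times d$ design matrix and $\boldsymbol\zeta$ the vector of noise values. With high probability, $\|\mathbf X\|_{\rm op}^2\le Cd$ and $\|\boldsymbol\zeta\|^2\ge cn$. Every interpolator satisfies $\mathbf X(\beta-\beta^*)=\boldsymbol\zeta$, and therefore $\|\beta-\beta^*\|^2\ge cn/d$. $\square$

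\end{document}
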